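# Independent Blocks Are Nearly Minimax for Experiments on Hyperfinite Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster-based experiments are usually optimized for a fixed estimator, and often under the assumption that clusters do not interfere. We remove both restrictions. Clusters form a graph of bounded degree, and each cluster hosts boundedly many groups of users. A group's outcome has a known range and depends on the clusters within a fixed distance. An adversary chooses the responses from a product of local uncertainty sets, which come in finitely many types and satisfy a mild nondegeneracy condition. The benchmark is the least worst-case mean-squared error for the total effect over all non-adaptive designs and all estimators, including biased and nonlinear ones.

We show that on *weighted hyperfinite* graph classes, which include bounded-degree planar graphs and lattices, randomizing independently across blocks of bounded size comes within a factor $1+\varepsilon$ of this benchmark. The guarantee holds for every market size and all outcome ranges. For unrestricted, monotone, exposure-mapping and finite response models, the experiment is computable in polynomial time for fixed $\varepsilon$. If no group dominates, its estimator can be made exactly unbiased. Conversely, on any other bounded-degree class closed under disjoint unions, bounded independent blocks can lose a factor doubly exponential in the interference radius. For spatial markets of arbitrary density, we prove the $1+\varepsilon$ guarantee against all user-level designs with unbiased estimators.

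*Subject classifications:* Experimental design, interference, minimax estimation, approximation schemes, hyperfinite graphs.

## 1 Introduction

A platform that tests a new feature must decide how to randomize it and how to analyze the results. When users affect one another, the two decisions are linked. Giving neighboring parts of the market the same variant reveals what a full launch would do, but it also leaves fewer independent comparisons.

Candogan, Chen and Niazadeh (2023) treat the first decision as a robust correlation design problem. They fix the Horvitz–Thompson estimator, assume that clusters do not interfere, and optimize over all joint assignment distributions with given marginals. They show that *independent block randomization* is asymptotically optimal when no cluster dominates. Such a design correlates the clusters within a block and treats different blocks independently. They name the joint optimization of design and estimator as an eventual goal.

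Real clusters do interfere. In their Airbnb example, 23% of the listings have a neighbor in another cluster. Correlation then also determines which counterfactuals are observed, and an optimal design might need to coordinate the whole market. An optimal estimator might likewise pool distant regions nonlinearly. This leads to our question:

> *When clusters interfere and the estimator is unrestricted, on which networks are small independent blocks nearly as good as the best possible experiment?*

### 1.1 Our Contributions

We answer this question for bounded-degree cluster graphs, in the model of Section 2.

1. On weighted hyperfinite classes, independent blocks attain $1+\varepsilon$ times the minimax risk over all designs and estimators (Theorem 4.3). The block size depends on neither the market size nor the outcome ranges. For finite or threshold-closed response models, this gives an efficient polynomial-time approximation scheme for the joint problem.

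2. If in addition no group dominates, an exactly unbiased estimator achieves the same guarantee. The minimax risk is then within $1\pm\varepsilon$ of a sum of local values (Theorem 4.4).

3. For users in $\mathbb R^d$ with a common interference radius, no degree bound is needed. Blocks whose diameter is a constant multiple of the radius are nearly optimal among all user-level designs with unbiased estimators (Theorem 4.5).

4. Hyperfiniteness is necessary among bounded-degree classes closed under disjoint unions. Without it, bounded independent blocks can lose a factor $\exp(\exp(cr))$ at large interference radius $r$, whatever estimator is used (Theorem 5.1).

The main step is a lower bound that adds up the *unbiased* minimax variances of the blocks, yet applies to biased estimators and to arbitrary correlation across blocks (Proposition 4.2). Our block sizes are large constants, so the results concern structure and complexity and do not give a practical choice of block size.

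### 1.2 Related Literature

**Minimax Experiments without Interference.** Aronow and Lopatto (2026) find the minimax unbiased sampling strategy for bounded outcomes. Hull (2026) and Sudijono, Dobriban and Tchetgen Tchetgen (2026) obtain sharp results for randomized experiments.

**Experiments in Networks.** Kandiros, Harshaw and Sävje (2026) bound the minimax risk over all designs and estimators from above and below, for outcomes with bounded second moments. Karwa and Airoldi (2026) also study minimax designs and estimators under interference. Leung (2022) and Faridani and Niehaus (2022) derive optimal rates in spatial models. Bojinov, Simchi-Levi and Zhao (2023), Viviano et al. (2023) and Thiyageswaran et al. (2026) optimize designs for a fixed estimator. To our knowledge, no earlier work attains the joint minimax risk within $1+\varepsilon$ on a general class of interference networks.

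**Techniques.** Approximation by deleting a small separator goes back to Lipton and Tarjan (1980) and Baker (1994). Weighted hyperfiniteness is due to Elek and Timár (2011). Our lower bound combines the duality for locally best unbiased estimators (Barankin 1949) with a finite-population variant of the van Trees inequality (Gill and Levit 1995). The orthogonality argument for Theorem 4.5 is in the spirit of Godambe and Joshi (1965). The converse uses the observation that fixed clusters can make exposure probabilities exponentially small (Ugander and Yin 2023), and a simple version of the conflict graph design (Kandiros et al. 2024).

### 1.3 Notation and Terminology

We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ and $\mathbf 0$ for the all-treated and all-control assignments. For a vertex set $A$, $\partial A$ is the set of vertices outside $A$ with a neighbor in $A$. The *risk* of an experiment is its worst-case mean-squared error.

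## 2 Robust Design and Estimation with Interfering Clusters

**Model.** There are $m$ clusters, which are the vertices of a graph $G$ of maximum degree at most $\Delta$. A cluster may be a single user. Outcomes are recorded for $n$ groups of users. Group $i$ has a home cluster, a size $w_i>0$, and a nonempty *footprint* $N_i$ of clusters within distance $r$ of its home. At most $g$ groups share a home.

Under an assignment $z\in\{0,1\}^m$, the outcome of group $i$ is $w_i\varphi_i(z)$. The *response* $\varphi_i$ takes values in $[0,1]$ and depends only on $z_{N_i}$. It lies in a known set $\Phi_i$. The target is
$$\tau=\sum_{i\in[n]}\tau_i,\qquad \tau_i=w_i\big(\varphi_i(\mathbf 1)-\varphi_i(\mathbf 0)\big).$$

**Objective.** The set $\mathcal P$ of feasible designs takes one of two forms. It consists either of all distributions on $\{0,1\}^m$ with every marginal equal to $q\in(0,\frac12]$, or of all distributions. In the second case we put $q=\frac12$. An estimator is any function of the assignment $Z$ and the observed responses $(\varphi_i(Z))_i$. The benchmark is
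$$V^{\mathrm{OPT}}=\inf_{P\in\mathcal P}\ \inf_{\hat\tau}\ \sup_{\varphi\in\prod_i\Phi_i}\ \mathbb E_{Z\sim P}\big[(\hat\tau-\tau)^2\big].\tag{1}$$
We also let estimators use the designer's auxiliary coin flips. This does not change (1), since averaging over the flips given $Z$ preserves the mean and cannot increase the risk.

**Assumption 2.1** (*Uncertainty Sets*). After ordering $N_i$, each $\Phi_i$ belongs to a fixed finite library of sets of functions. Each set contains the zero function. There is $c_0>0$ such that (1) is at least $c_0$ for every instance with a single group of size one.

The last condition says that the effect on one group cannot be learned exactly. It holds with $c_0=\frac16$ if each set contains $0$, $1$ and $z\mapsto z_a$ for some cluster $a$. Indeed, under the uniform prior on these three responses, the posterior variance of the effect is $\frac14$ with probability $\frac23$. Unrestricted, monotone, linear and low-degree responses therefore all qualify.

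We call $\Phi_i$ *threshold-closed* if $\varphi\in\Phi_i$ implies $\mathbb 1\{\varphi>u\}\in\Phi_i$ for all $u\in[0,1)$. Examples are unrestricted responses, monotone responses, and arbitrary functions of a given exposure mapping.

**Remark 2.1** (*Special Cases*). With unrestricted responses, users who share a home and a footprint can be merged without changing (1). The adversary may give them proportional outcomes, and the estimator may use only their total. Clusters can thus contain any number of users.

The outcome model of Candogan et al. (2023) is the case with no edges and marginals $q$. Each cluster $a$ has two groups, with responses $xz_a$ and $x'(1-z_a)$ for $x,x'\in[0,1]$. Each group is unobserved with probability at least $q$, so $c_0=q/4$ works.

**Definition 2.1** (*Weighted Hyperfiniteness*). A class $\mathcal G$ of graphs of degree at most $\Delta$ is *weighted hyperfinite* if for each $\delta>0$ there is $K_0$ with the following property. For every $G\in\mathcal G$ and all vertex weights $\mu\ge0$, some vertex set $X$ carries at most a fraction $\delta$ of the weight, and every component of $G-X$ has at most $K_0$ vertices.

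Two families of examples are relevant here.

- *Geographic graphs* have vertices in $\mathbb R^d$, boundedly many per unit cube, and edges of bounded length. Delete the vertices near the walls of a large, randomly shifted grid.
- *Bounded-degree graphs that exclude a fixed minor* include bounded-degree planar graphs. For any nonnegative edge weights, one can delete at most a fraction $\delta$ of the edge weight so that each remaining component has diameter $O(1/\delta)$ in $G$ (Klein, Plotkin and Rao 1993). Give edge $ab$ the weight $\min\{\mu_a,\mu_b\}$, and remove the lighter endpoint of each deleted edge. This removes at most a fraction $\Delta\delta$ of the vertex weight.

Throughout, constants may depend on $\mathcal G,\Delta,r,g,q$ and the library, but never on $m$, $n$ or $w$. We put
$$s=(\Delta+1)^r,\qquad D=gs^2,\qquad Q(I)=\sum_{i\in I}w_i^2,\qquad Q=Q([n]).$$
A ball of radius $r$ has at most $s$ clusters. A footprint meets at most $D$ footprints, including itself.

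For a set $I$ of groups, let $N(I)=\bigcup_{i\in I}N_i$ and $\tau_I=\sum_{i\in I}\tau_i$. Let $R_P(I)$ be the minimax risk for $\tau_I$ under design $P$, using $Z$ and the observations of $I$. Let $U_P(I)$ be the same quantity for unbiased estimators. By averaging, both depend only on the law of $Z_{N(I)}$.

**Lemma 2.1** (*Superadditivity*). *For $P\in\mathcal P$ and disjoint sets $I_b$, we have $R_P(\bigcup_bI_b)\ge\sum_bR_P(I_b)$. In particular, $R_P(I)\ge c_0Q(I)$ and $V^{\mathrm{OPT}}\ge c_0Q$.*

We prove Lemma 2.1 in Appendix A.1.

## 3 Independent Block Randomization with Interference

### 3.1 Smoothing and Boundary Groups

A design optimized inside each block may never reveal the counterfactuals of a group that straddles two blocks. We prevent this by adding a little noise.

Fix $\eta\in(0,1)$. To *smooth* a design $P$, draw an assignment from it and mark each cluster independently with probability $\eta$. Then give each marked cluster a fresh Bernoulli$(q)$ assignment. Call the result $P^\eta$, and let $\mathcal P^\eta=\{P^\eta:P\in\mathcal P\}\subseteq\mathcal P$. Marginals and products of smoothed designs are smoothed designs.

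Let $A_i^a$ indicate that every cluster of $N_i$ is marked and receives variant $a$. The *probe estimator* of $\tau_i$ is
$$\hat\tau_i^{\mathrm{pr}}=w_i\varphi_i(Z)\left(\frac{A_i^1}{\mathbb E A_i^1}-\frac{A_i^0}{\mathbb EA_i^0}\right).$$

**Lemma 3.1** (*Probe Estimators*). *Let $H=2D(\eta q)^{-s}$. Under any smoothed design, $\sum_{i\in I}\hat\tau^{\mathrm{pr}}_i$ is unbiased for $\tau_I$ and has variance at most $HQ(I)$. This also holds if the $w_i$ are replaced by arbitrary real coefficients.*

The constant $H$ does not depend on the correlations in $P$, because the probes use only the added noise. The next lemma shows that this noise is nearly free, even for a nonlinear estimator.

**Lemma 3.2** (*Cost of Smoothing*). *Let $\alpha=(1-\eta)^s$. For every $P\in\mathcal P$,*
$$\sqrt{R_{P^\eta}([n])}\le\frac{\sqrt{R_P([n])}+\sqrt{D(1-\alpha)Q}}{\alpha}.$$
*The same inequality holds with $U$ in place of $R$.*

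We prove both lemmas in Appendix A.2.

### 3.2 Optimal Blocks and Convex Programming

A *block experiment* partitions the clusters into blocks and runs smoothed designs on them independently. Block $b$ is responsible for a set $I_b$ of groups whose footprints lie inside it. It estimates $\tau_{I_b}$ from its own data. The final estimate adds these block estimates and the probe estimates of all remaining groups.

The best risks that a block can achieve are
$$R(I)=\inf_{P\in\mathcal P^\eta}R_P(I),\qquad U(I)=\inf_{P\in\mathcal P^\eta}U_P(I).$$
Lemmas 2.1 and 3.1 give $c_0Q(I)\le R(I)\le U(I)\le HQ(I)$.

For finite uncertainty sets, these values solve convex programs. Let $z$ range over assignments of $N(I)$, write the estimator as $f(z,o)$ for observations $o$, and put $u(z,o)=P(z)f(z,o)$. Then $R(I)$ is the minimum over $(P,u)$ of
$$\max_\varphi\ \sum_z\frac{\big(u(z,\varphi(z))-P(z)\tau_I(\varphi)\big)^2}{P(z)}.\tag{2}$$
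For $U(I)$, add the linear constraints $\sum_zu(z,\varphi(z))=\tau_I(\varphi)$ for all $\varphi$.

## 4 Performance Analysis of Block Experiments

### 4.1 Preparation: An Additive Lower Bound

Lemma 2.1 bounds the risk of a smoothed design below by $\sum_bR(I_b)$. A block experiment cannot generally attain this sum, because the biases of its blocks accumulate. With unbiased block estimators it attains $\sum_bU(I_b)$, apart from the boundary groups. We show that this larger sum is essentially a lower bound too.

**Lemma 4.1** (*Information Inequality*). *Let $Z,\varphi_1,\dots,\varphi_M$ be independent and finite-valued. For each $b$, let $O_b=(Z,o_b(Z,\varphi_b))$ be the data and $\tau_b=\tau_b(\varphi_b)$ the target. Suppose that $e_b=f_b(O_b)-\tau_b$ and $h_b=h_b(\varphi_b)$ satisfy*
$$\mathbb E[e_b\mid\varphi_b]=0,\qquad \mathbb E[e_b\mid O_b]=\mathbb E[h_b\mid O_b],\qquad |h_b|\le\kappa.\tag{3}$$
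*Then for every function $F$ of $(O_1,\dots,O_M)$ and every $t\in(0,\frac12]$,*
$$\max_\varphi\ \mathbb E_Z\Big[\Big(F-\sum_b\tau_b\Big)^2\Big]\ge(1-2t)\sum_b\mathbb E[e_b^2]-\frac{10\kappa^2}{t}.$$

The lemma places no condition on the law of $Z$. Its second hypothesis is the first-order condition for the best unbiased estimator under a prior. Applying it to least favorable priors gives the following bound.

**Proposition 4.2** (*Unbiased Block Variances Add Up*). *Under Assumption 2.1, for every $k\in\mathbb N$ and $\eta,\gamma\in(0,1)$ there is a constant $C$ with the following property. For all disjoint sets $I_1,\dots,I_M$ of at most $k$ groups each, and all $P\in\mathcal P^\eta$,*
$$R_P\Big(\bigcup_bI_b\Big)\ge(1-\gamma)\sum_bU(I_b)-C\max_bQ(I_b).$$

We prove these two results in Appendices A.3 and A.4.

### 4.2 Approximation Ratio Analysis

The error term in Proposition 4.2 matters only if a few blocks carry much of $Q$. We merge those into a single block, which may use a biased estimator.

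**Theorem 4.3** (*Near-Optimality of Independent Blocks*). *Let $\mathcal G$ be weighted hyperfinite, and let Assumption 2.1 hold. For every $\varepsilon>0$ there is $K$ such that every instance on a graph in $\mathcal G$ has a block experiment with at most $K$ clusters per block and risk at most*
$$(1+\varepsilon)V^{\mathrm{OPT}}.$$
*Suppose also that $q$ and $w$ are rational, and that each uncertainty set is either threshold-closed or finite with rational values. Then the design and the estimator can be computed in time $C(\varepsilon)\cdot\mathrm{poly}(\text{input size})$.*

### 4.3 Asymptotic Optimality

**Theorem 4.4** (*Unbiasedness and a Local Formula*). *Let $\mathcal G$ be weighted hyperfinite, and let Assumption 2.1 hold. For every $\varepsilon>0$ there is $\beta'>0$ such that, if $\max_iw_i^2\le\beta'Q$, the experiment of Theorem 4.3 can be taken exactly unbiased, and its blocks satisfy*
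$$(1-\varepsilon)V^{\mathrm{OPT}}\le\sum_bU(I_b)\le(1+\varepsilon)V^{\mathrm{OPT}}.$$
*Hence unbiased block experiments are asymptotically minimax along any sequence of instances with $\max_iw_i^2=o(Q)$.*

We prove both theorems in Appendix A.5.

**Example 4.1** (*Switchbacks*). Let $G$ be a path of $m$ periods. Each period has one group of size one, whose response depends arbitrarily on that period and the preceding $r$. In the proof, the separator may be taken to be every $\ell$-th period, for a large constant $\ell$. All but boundedly many of the resulting intervals are then identical. It follows that $V^{\mathrm{OPT}}/m$ converges, and that (2) computes the limit to any accuracy.

### 4.4 User-Level Designs in Dense Markets

If we compare only unbiased estimators, the competing designs may also split clusters arbitrarily.

**Theorem 4.5** (*Spatial Markets of Any Density*). *Place finitely many users anywhere in $\mathbb R^d$. Let the outcome of user $u$ lie in $[0,w_u]$ and depend arbitrarily on the treatments of the users within distance one. Let $U^{\mathrm{OPT}}$ be the infimum of the worst-case variance over all unbiased estimators and all user-level designs, with marginals either free or equal to $q$.*

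*For every $\varepsilon>0$, the users can be partitioned into blocks of diameter at most $K(\varepsilon,d,q)$ so that some feasible design, independent across blocks, has an unbiased estimator with worst-case variance at most $(1+\varepsilon)U^{\mathrm{OPT}}$.*

We prove Theorem 4.5 in Appendix A.6.

## 5 Price of Independence on Other Networks

**Theorem 5.1** (*Necessity of Hyperfiniteness*). *Let $\mathcal G$ be a bounded-degree class that is closed under disjoint unions and is not weighted hyperfinite. There is $c>0$ such that the following holds for all large $r$ and every $K$.*

*Some instance on a graph in $\mathcal G$, with radius $r$, $g=1$ and unrestricted responses, forces risk at least*
$$\exp(\exp(cr))\,V^{\mathrm{OPT}}$$
*on every design that is independent across the blocks of a fixed partition with at most $K$ clusters per block. This holds for every estimator.*

We prove Theorem 5.1 in Appendix A.7. Together with Theorem 4.3, it characterizes the bounded-degree classes, closed under disjoint unions, on which bounded independent blocks are nearly minimax at every radius. They are exactly the weighted hyperfinite ones.

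## 6 Conclusion and Further Directions

On weighted hyperfinite networks, the joint choice of design and estimator reduces to problems of bounded size, up to a factor $1+\varepsilon$. Market-wide correlation has no first-order value there. Neither does bias, when no group dominates.

Three questions remain. The first is how small the blocks can be. The second is whether Theorem 4.5 extends to biased estimators. The third is whether randomly chosen partitions, which Theorem 5.1 does not cover, can be nearly minimax on expanders.

## A Proofs

We repeatedly use the following fact. If each term of a sum is correlated with at most $D'$ terms, including itself, then the variance of the sum is at most $D'$ times the sum of the variances.

### A.1 Finite Menus and Proof of Lemma 2.1

A *menu* for $I$ is a product $\Omega$ of nonempty finite subsets of the $\Phi_i$, $i\in I$. A superscript $\Omega$ means that both the adversary and the unbiasedness requirement are restricted to $\Omega$.

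**Lemma A.1.** *Each of $R_P(I)$, $U_P(I)$ and $U(I)$ is the supremum of its restrictions to menus.*

*Proof.* Restriction cannot increase these values. Conversely, suppose that all restricted values are below $u$. Let $\rho>0$ be a lower bound on the positive probabilities of assignments of $N(I)$. For smoothed designs, $\rho=(\eta q)^{|N(I)|}$ works uniformly.

Take an estimator with risk at most $u$ on a menu. On data that can occur, its absolute value is at most $\sum_{i\in I}w_i+\sqrt{u/\rho}$. Set it to zero elsewhere. The functions obeying this bound form a compact set in the product topology. The smoothed designs also form a compact set.

For a fixed $\varphi$, unbiasedness at $\varphi$ and error at most $u$ at $\varphi$ are closed conditions, since they involve finitely many values of the estimator. Any finite set of $\varphi$'s lies in a menu. By compactness, the conditions can be met for all $\varphi$ at once. $\square$

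On a menu, the average risk under a prior is linear in the prior and convex in the estimator. The minimax theorem therefore gives a least favorable prior for $R_P^\Omega(I)$. It also gives one for $U_P^\Omega(I)$ whenever an unbiased estimator exists.

*Proof of Lemma 2.1.* Choose a menu and a least favorable prior for each $I_b$, and draw the responses independently across $b$. Given $Z$ and the observations, the posterior is still a product, so the posterior variances of the $\tau_{I_b}$ add. Their expectations are the restricted minimax risks. Taking suprema over menus proves the first claim. Applying it to singletons proves the rest. $\square$

### A.2 Proofs of Lemmas 3.1 and 3.2

If $A_i^1=1$ then $\varphi_i(Z)=\varphi_i(\mathbf 1)$, and likewise for control. So $\hat\tau_i^{\mathrm{pr}}$ is unbiased, and it depends only on the marks and fresh draws in $N_i$. Its second moment is at most $2w_i^2(\eta q)^{-s}$. Probes with disjoint footprints are independent. This proves Lemma 3.1.

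For Lemma 3.2, let $Z^\circ\sim P$ be the assignment before smoothing, and let $f$ be an estimator for $P$. Let $\chi_i$ indicate that no cluster of $N_i$ is marked and that an independent coin of bias $(1-\eta)^{s-|N_i|}$ succeeds. Then $\mathbb E\chi_i=\alpha$.

The responses $\varphi_i'=\chi_i\varphi_i$ lie in $\Phi_i$ and are independent of $Z^\circ$. Also $\varphi_i'(Z^\circ)=\chi_i\varphi_i(Z)$, which is observed. So we can compute $f'=f(Z^\circ,\varphi'(Z^\circ))$, and
$$\frac{f'}{\alpha}-\tau=\frac1\alpha\Big[\big(f'-\tau(\varphi')\big)+\sum_i(\chi_i-\alpha)\tau_i\Big].$$
The first term in the brackets has second moment at most the risk of $f$. The second has mean zero and variance at most $D(1-\alpha)Q$. The triangle inequality gives the bound. If $f$ is unbiased, so is $f'/\alpha$. $\square$

### A.3 Proof of Lemma 4.1

We may assume $\kappa>0$. Let $\pi_b$ be the law of $\varphi_b$, and put $v=\sum_b\mathbb E e_b^2$ and $\tau=\sum_b\tau_b$. By (3), $\mathbb Eh_b=\mathbb Ee_b=0$. Since $Z$ is part of $O_b$ and is independent of $\varphi_b$,
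$$\mathbb E[e_b\mid Z]=\mathbb E[h_b\mid Z]=0.\tag{4}$$

Put $a=\sqrt t/\kappa$. Draw $\theta$ from the density $\lambda(\theta)\propto(1-\theta^2/a^2)^2$ on $[-a,a]$, for which $\int(\lambda')^2/\lambda=10/a^2$. Given $\theta$, draw the $\varphi_b$ independently from the probability distributions $(1+\theta h_b)\pi_b$. Keep $Z$ independent of all these. Write $\mathbb E_*$ for expectation under this law, and keep $\mathbb E$ for the original law. Define
$$S=\frac{\lambda'(\theta)}{\lambda(\theta)}+\sum_b\frac{h_b}{1+\theta h_b},\qquad T_b=\frac{e_b-h_b}{1+\theta h_b},$$
$$T=S+\sum_bT_b=\frac{\lambda'(\theta)}{\lambda(\theta)}+\sum_b\frac{e_b}{1+\theta h_b}.$$

**Step 1: $\mathbb E_*[(F-\tau)T]=v$.** The variable $S$ is the logarithmic derivative in $\theta$ of the joint density, and that density vanishes at $\theta=\pm a$. So $S$ is orthogonal to every function of $(Z,\varphi)$, including $F-\tau$.

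For $T_b$, condition on $\theta$, $Z$ and $(\varphi_c)_{c\ne b}$. The denominator of $T_b$ cancels the tilt in the law of $\varphi_b$. Write
$$F-\tau=\Big(F-f_b-\sum_{c\ne b}\tau_c\Big)+e_b.$$
Under the conditioning, the term in parentheses is a function of $O_b$. By (3), it is orthogonal to $e_b-h_b$. Hence
$$\mathbb E_*[(F-\tau)T_b]=\mathbb E[e_b(e_b-h_b)]=\mathbb Ee_b^2,$$
where the last equality uses $\mathbb E[e_b\mid\varphi_b]=0$.

**Step 2: the second moment of $T$.** Given $(\theta,Z)$, the variables $e_b/(1+\theta h_b)$ are independent. By (4), they have mean zero. All cross terms therefore vanish. Since $\lambda$ is even and $\theta^2h_b^2\le t$,
$$\mathbb E_*T^2=\frac{10}{a^2}+\sum_b\int\mathbb E\Big[\frac{e_b^2}{1-\theta^2h_b^2}\Big]\lambda(\theta)\,d\theta\le\frac{10\kappa^2}{t}+(1+2t)v.$$

Finally, $(F-\tau)^2\ge2(F-\tau)T-T^2$. The maximum risk is at least $\mathbb E_*(F-\tau)^2$, so the two steps prove the lemma. $\square$

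### A.4 Proof of Proposition 4.2

Put $t=\gamma/4$.

**Step 1: menus of bounded size.** We claim that there is $L$ such that every $I$ with $|I|\le k$ has a menu with
$$|\Omega|\le L\quad\text{and}\quad U^\Omega(I)\ge(1-t)U(I).$$
Up to relabeling, the footprints and uncertainty sets of $I$ take finitely many forms. Fix one, and regard $\sqrt{U(I)}$ and $\sqrt{U^\Omega(I)}$ as functions of the size vector $w$. Both are positively homogeneous.

Both are also $\sqrt H$-Lipschitz. The observations $\varphi_i(Z)$ do not depend on $w$. So an unbiased estimator for $w'$ becomes one for $w$ when we add the probes with coefficients $w-w'$.

Take a finite $\delta$-net of the positive unit vectors. By Lemma A.1, a single menu makes $\sqrt{U^\Omega}\ge\sqrt U-\delta$ at all net points. Then $\sqrt{U^\Omega}\ge\sqrt U-(2\sqrt H+1)\delta$ at every positive unit vector. Since $U\ge c_0$ there, a small $\delta$ proves the claim.

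**Step 2: a prior and an estimator for one block.** Fix $P\in\mathcal P^\eta$, a set $I=I_b$ and its menu. Work with the local data $O=(Z_{N(I)},(\varphi_i(Z))_{i\in I})$. Each assignment of $N(I)$ has probability at least $\rho=(\eta q)^{ks}$.

Mix a least favorable prior for $U_P^\Omega(I)$ with the uniform prior on $\Omega$, with weights $1-t$ and $t$. Call the mixture $\pi$. Let $f$ minimize $\mathbb E_\pi(f-\tau_I)^2$ among estimators that are unbiased on $\Omega$, and put $e=f-\tau_I$. Then $\mathbb E[e\mid\varphi]=0$ and
$$(1-t)^2U(I)\le\mathbb Ee^2\le HQ(I).\tag{5}$$

**Step 3: a bounded multiplier.** By optimality, $\mathbb E[e\mid O]$ is orthogonal to the kernel of the map $u(O)\mapsto\mathbb E[u\mid\varphi]$. It thus lies in the range of the adjoint map $h(\varphi)\mapsto\mathbb E[h\mid O]$. With $\nu=h\pi$, this says that the system
$$\sum_{\varphi:\,\varphi(z)=o}\nu(\varphi)=\sum_{\varphi:\,\varphi(z)=o}\pi(\varphi)e(z,\varphi)\qquad\text{for all }(z,o)$$
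is consistent.

Its matrix has entries in $\{0,1\}$ and at most $L$ columns. Each right-hand side is at most $\mathbb E[\,|e|\mid Z_{N(I)}=z]\le\sqrt{HQ(I)/\rho}$ in absolute value. Apply Cramer's rule to a maximal nonsingular submatrix, whose determinant is a nonzero integer. This gives a solution with $|\nu|\le L!\sqrt{HQ(I)/\rho}$. Since $\pi\ge t/L$, the corresponding $h$ satisfies
$$|h|\le C_1\sqrt{Q(I)},\qquad C_1=\frac{L\cdot L!}{t}\sqrt{H/\rho}.$$

**Step 4: all blocks together.** Take the priors independent across $b$. Adding the rest of $Z$ to the local data does not change the conditional law of a block's responses. So (3) holds with $\kappa^2=C_1^2\max_bQ(I_b)$. Since $(1-2t)(1-t)^2\ge1-\gamma$, Lemma 4.1 and (5) give the proposition with $C=10C_1^2/t$. $\square$

### A.5 Proofs of Theorems 4.3 and 4.4

Write $V=V^{\mathrm{OPT}}$, and let $\gamma$ be small in terms of $\varepsilon$. We choose the constants in the order $\eta,\delta,K_0,\beta$.

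**Smoothing.** Since $Q\le V/c_0$, Lemma 3.2 gives a constant $\eta$ for which
$$\inf_{P\in\mathcal P^\eta}R_P([n])\le(1+\gamma)V.\tag{6}$$
This fixes $H$.

**The partition.** Let $\mu_a$ be the sum of $w_i^2$ over the groups whose home is within distance $r$ of cluster $a$. The total weight is at most $sQ$. Apply Definition 2.1 with $\delta=\gamma^2c_0/(sH)$ to obtain $K_0$ and $X$.

Let $I_\partial$ consist of the groups whose home is within distance $r$ of $X$. Then
$$HQ(I_\partial)\le H\mu(X)\le\gamma^2c_0Q\le\gamma^2V.\tag{7}$$
Every other group has its footprint inside one component of $G-X$, and we assign it to that component. Each component receives at most $k=gK_0$ groups.

Let $C$ be the constant of Proposition 4.2, and put $\beta=\gamma c_0/C$. Call a component *heavy* if its groups carry more than $\beta Q$ of the sum $Q$. Merge the heavy components into one block, and let $I_0$ be the set of their groups. This block has at most $K_0/\beta$ clusters. The other components are blocks with group sets $I_1,\dots,I_M$. Each cluster of $X$ is a block by itself. Put
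$$\Sigma=R(I_0)+\sum_{b\ge1}U(I_b).$$

**Lower bound.** For every $P\in\mathcal P^\eta$, Lemma 2.1 and Proposition 4.2 give
$$R_P([n])\ge(1-\gamma)\Sigma-C\beta Q\ge(1-\gamma)\Sigma-\gamma V.$$
Together with (6), this yields
$$\Sigma\le\frac{1+2\gamma}{1-\gamma}\,V.\tag{8}$$

**Upper bound.** On $N(I_0)$, use a smoothed design and an estimator within a factor $1+\gamma$ of $R(I_0)$. On each other $N(I_b)$, do the same for $U(I_b)$. Assign the remaining clusters by smoothed independent Bernoulli$(q)$ draws. Use probes for $I_\partial$.

The block errors are independent, and all except possibly that of $I_0$ have mean zero. Their sum therefore has second moment at most $(1+\gamma)\Sigma$. By Lemma 3.1 and (7),
$$V\le\text{risk}\le\Big(\sqrt{(1+\gamma)\Sigma}+\gamma\sqrt V\Big)^2.\tag{9}$$
Inequalities (8) and (9) show that the risk and $\Sigma$ both equal $(1+O(\gamma))V$. This proves the first part of Theorem 4.3. If $\max_iw_i^2\le\beta Q/k$, no component is heavy and the estimator is unbiased. This proves Theorem 4.4.

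**Computing the partition.** We may assume $\delta\le1$. Take $K_0$ from Definition 2.1 for $\delta'=\delta/(2\Delta+2)$. Start with $W=[m]$ and $X=\emptyset$. While $\mu(W)>0$, find a nonempty connected set $A\subseteq W$ with
$$|A|\le K_0,\qquad\mu(\partial A\cap W)\le\delta\mu(A).\tag{10}$$
Add $\partial A\cap W$ to $X$, and remove $A\cup\partial A$ from $W$. When $\mu(W)=0$, add $W$ to $X$. The result satisfies $\mu(X)\le\delta\mu([m])$, and each component of $G-X$ is one of the sets $A$.

To see that (10) can be met, apply Definition 2.1 to $\mu$ restricted to $W$, obtaining a set $X'$. The components of $G[W\setminus X']$ have total weight at least $\mu(W)/2$. Their boundaries in $W$ have total weight at most $\Delta\delta'\mu(W)\le\delta\mu(W)/2$. So one of them satisfies (10). There are only $O(m)$ connected sets of at most $K_0$ vertices, so enumeration finds one.

**Computing the blocks.** A threshold-closed set can be replaced by its finitely many binary members. Given an estimator for binary responses, apply it to $\mathbb 1\{\varphi_i(Z)>u_i\}$ and average over independent uniform thresholds $u_i$. This preserves unbiasedness. By Jensen's inequality, it does not increase the worst-case risk.

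Each block problem is now an instance of (2) of bounded size. Rescale so that its largest group size is one. The variables can then be confined to a bounded polytope, on which $P(z)$ is bounded away from zero. The objective has bounded slopes there, and the optimum is at least $c_0$. Replacing the objective by its tangent planes on a sufficiently fine fixed grid gives a linear program of bounded size. Its solution meets the linear constraints exactly and is within $1+\gamma$ of the optimum. $\square$

### A.6 Proof of Theorem 4.5

Divide $\mathbb R^d$ into half-open cubes of diameter one. Regard each nonempty cube both as a cluster and as a group, whose size is the sum of its users' ranges. Join two cubes if they contain users within distance one. The footprint of a cube consists of itself and its neighbors. These graphs have degree bounded in terms of $d$, and they form a weighted hyperfinite class.

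Designs may now split cubes, and a group's observation is the vector of its users' outcomes. To smooth a design, give all users of a marked cube one common fresh assignment. The proofs of Lemmas 3.1 and 3.2 apply unchanged, with probes based on each cube's total outcome. So does Lemma A.1 for a fixed design.

**A lower bound of order $Q$.** Give each cube two independent fair bits $x_1,x_0$. Let user $u$ in the cube have outcome $w_ux_a$ when its whole neighborhood receives variant $a$, and zero otherwise. Each such neighborhood contains the cube, so no assignment reveals both bits. Hence $U^{\mathrm{OPT}}\ge Q/4$.

**Superadditivity for unbiased estimators.** We claim that $U_P([n])\ge\sum_bU_P(I_b)$ for every smoothed $P$ and all disjoint $I_b$.

Take menus $\Omega_b$ with independent least favorable priors, and set all other responses to zero. Write $\varphi_b$ for the responses of $I_b$. Let $e$ be the error of an unbiased estimator of $\tau$, and put
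$$e_b=\mathbb E[e\mid Z,\varphi_b]-\mathbb E[e\mid Z].$$
The first term is defined for every $\varphi_b\in\Omega_b$, by averaging over the other blocks.

Given $Z$, the $e_b$ are projections of $e$ onto orthogonal subspaces. So $\sum_b\mathbb Ee_b^2\le\mathbb Ee^2$. The quantity $e_b+\tau_{I_b}$ depends only on $Z$ and the observations of $I_b$. It is unbiased on $\Omega_b$, because $e$ has mean zero for every fixed $\varphi$. Thus $\mathbb Ee_b^2\ge U_P^{\Omega_b}(I_b)$, and Lemma A.1 proves the claim.

**Conclusion.** Choose $\eta$ and $X$ as in Appendix A.5, with $c_0=\frac14$ and $U^{\mathrm{OPT}}$ in place of $V$. Do not merge any components. The claim and Lemma 3.2 give $\sum_bU(I_b)\le(1+\gamma)U^{\mathrm{OPT}}$. The construction leading to (9) then has variance $(1+O(\gamma))U^{\mathrm{OPT}}$. Each block is a connected set of at most $K_0$ cubes, so its diameter is at most $2K_0$. $\square$

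### A.7 Proof of Theorem 5.1

**The instance.** Let $\delta>0$ be a value for which Definition 2.1 fails. Choose $G\in\mathcal G$ and $\mu$ that violate it for $K_0=Ks$. Run the removal step (10) for as long as some nonempty $A\subseteq W$, connected or not, satisfies it. This cannot exhaust the vertices, since it would then produce a valid separator.

We are left with a nonempty $W$ in which $\mu(\partial A\cap W)>\delta\mu(A)$ for every nonempty $A\subseteq W$ with $|A|\le Ks$. In particular, $\mu(W)>0$. Let $A^{+r}$ be the set of vertices within distance $r$ of $A$. Iterating the inequality $r$ times gives
$$\mu(A^{+r}\cap W)\ge\Lambda\,\mu(A),\qquad\Lambda=(1+\delta)^r,\tag{11}$$
for all $A\subseteq W$ with $|A|\le K$.

Take many disjoint copies of $(G,\mu,W)$. Inequality (11) continues to hold. At each $i\in W$ with $\mu_i>0$, place a group of size $\sqrt{\mu_i}$ whose footprint is the ball of radius $r$. Here $D=s^2$.

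**An upper bound on $V^{\mathrm{OPT}}$.** Activate each group independently with probability $1/(2D)$. A group *succeeds* if it is active and no other group with an overlapping footprint is. This has probability at least $1/(4D)$. Give each successful footprint one common Bernoulli$(q)$ variant, and give the other clusters independent Bernoulli$(q)$ variants.

Weight the outcomes of successful groups by inverse probabilities, as in the probe estimator. Term $i$ is unbiased, has second moment at most $8Dw_i^2/q$, and is correlated with at most $D^2$ terms. Therefore
$$V^{\mathrm{OPT}}\le8s^6Q/q.\tag{12}$$

**A lower bound for independent blocks.** Let $k_i\le s$ be the number of blocks that meet $N_i$. Apply (11) to the intersection of each block with $W$, and sum over blocks. This gives $\sum_iw_i^2k_i\ge\Lambda Q$. So the set $J=\{i:k_i\ge\Lambda/2\}$ has $Q(J)\ge Q/(2s)$.

By independence across blocks,
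$$\mathbb P(Z_{N_i}\equiv1)\,\mathbb P(Z_{N_i}\equiv0)\le4^{-k_i}.$$
Hence for each $i\in J$, one of these two events has probability at most $p=2^{-\Lambda/2}$. Take $r$ large enough that $p\le\frac12$. Let $\varphi_i$ equal an independent fair bit on that event and zero elsewhere. Set the responses outside $J$ to zero. For $i\in J$, $\tau_i$ is then a known constant plus $w_i\xi_i/2$, where $\xi_i$ is a fair sign.

Use extra independent coins, counted as part of $Z$, to reveal each $\xi_i$ with probability exactly $p$. This can only help the estimator. Let $E_i$ indicate that $\xi_i$ is revealed. Then (3) holds with
$$e_i=\frac{w_i\xi_i}{2}\Big(\frac{E_i}{p}-1\Big),\qquad h_i=\frac{w_i\xi_i}{2}\Big(\frac1p-1\Big),\qquad\kappa=\frac{\max_iw_i}{p},$$
and $\mathbb Ee_i^2\ge w_i^2/(8p)$. By Lemma 4.1 with $t=\frac14$, every estimator has risk at least
$$\frac{Q}{32sp}-40\kappa^2.$$

The constant $\kappa$ does not depend on the number of copies, while $Q$ grows with it. With enough copies, the risk is at least $Q/(64sp)$. By (12), its ratio to $V^{\mathrm{OPT}}$ is at least
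$$\frac{q\,2^{(1+\delta)^r/2}}{512\,(\Delta+1)^{7r}}.$$
For any $c\in(0,\ln(1+\delta))$, this exceeds $\exp(\exp(cr))$ when $r$ is large. $\square$
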